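# A $\log^{5/2-o(1)} m$ Lower Bound on the Integrality Gap of the Traveling Purchaser Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravi and Salman approximate the metric traveling purchaser problem with $m$ markets and polynomially many products within $O(\log^3 m\log\log m)$ by rounding a cut relaxation. We ask how much better any rounding of this relaxation can do. We construct metric instances with $m$ markets and at most $m$ products whose integrality gap is
$$\Omega\big(\log^{5/2} m/(\log\log m)^{3/2}\big).$$
The best earlier exponent known to us is 2. It comes from trees, where it is tight. Our bound is unconditional. It also holds for the group Steiner tree relaxation in general graphs, and for the ring-star relaxation when the access budget may not be exceeded.

## 1 Introduction

**Problem.** An instance of the metric traveling purchaser problem (TPP) has $m$ markets, one of which is the home, a metric $c$ on the markets, and $n$ products. Product $i$ has price $d_{iv}\ge 0$ at market $v$. A solution is a tour through the home, with each product bought somewhere on the tour. Its cost is the tour length plus the prices paid. In the bicriteria version, the prices must fit a budget and only the length is minimized.

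**Applications.** Two network design problems are closely tied to the TPP. The *group Steiner tree* (GST) problem asks for a cheapest rooted tree meeting each of several vertex sets. Up to a factor of two, it is the TPP with zero or prohibitive prices. The *ring-star* problem asks for a backbone ring, with every other node paying its distance to the ring. It is the TPP in which prices are distances.

**Hardness.** Halperin and Krauthgamer [HK 03] ruled out a ratio of $\log^{2-\delta} n$ for GST with $n$ groups, for every fixed $\delta>0$, unless NP has quasi-polynomial Las Vegas algorithms. This carries over to the metric TPP.

**Related Work.** Ravi and Salman [RS 99] introduced the relaxation studied here. They filter its solution and apply the GST rounding of Garg, Konjevod and Ravi [GKR 00], which loses $O(\log m\log n)$ on trees. With the tree embeddings of [FRT 04], their argument bounds the integrality gap by $O(\log^2 m\log n)$.

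The closest earlier lower bound is due to Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [HKK+ 07]. They proved a gap of $\Omega(\log^2 n)$ for GST on trees, which is $\Omega(\log^2 m/(\log\log m)^2)$ in terms of the number of vertices. Their example leaves open whether general metrics cost the relaxation any further power of $\log m$.

Recently Hajiaghayi and Yun [HY 26] gave a polynomial-time $O(\log m\log n)$-approximation for GST in general graphs. Their guarantee is relative to the integral optimum, and they note that it does not bound the gap of the cut relaxation.

**Our Results.** We prove a gap of $\Omega(\log^{5/2}m/(\log\log m)^{3/2})$ with $n\le m$ (Theorem 1). So no guarantee measured against this relaxation can lower the exponent 3 of [RS 99] below $5/2$. In particular, none can match the ratio of [HY 26]. The bound extends to the bicriteria TPP with any budget violation factor (Corollary 1), to GST (Corollary 2), and to the ring-star problem with no budget violation (Theorem 2). We do not determine where between $5/2$ and $3$ the true exponent lies.

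The construction starts from the random groups of [HKK+ 07] on a tree with $h$ levels. There the fractional solution pays one unit per level, while reaching a constant fraction of the groups costs about $h^2$ units. We replace the tree edges by motion in one two-dimensional grid shared by all levels. The fractional solution pays for this grid only once, which saves it a factor $h$. A tour can use the grid to advance at a level only by changing direction at that level's scale. Changes at different scales are orthogonal, so the tour saves only a factor $O(\sqrt h)$.

Three ingredients have origins elsewhere. Orthogonality across scales underlies Jones's traveling salesman theorem [J 90]. Driving one coordinate by oscillating in two others is familiar from nonholonomic control [MS 93]. Lemma 5 is a form of the relation between percolation and resistance on trees [L 92]. We prove everything we need from these ideas.

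## 2 Integrality Gap for the Traveling Purchaser Problem

### 2.1 Formulation

The relaxation of [RS 99] has a variable $z_e$ for each pair $e$ of markets, and a variable $x_{iv}$ for each product $i$ and market $v$. Write $\delta(S)$ for the set of pairs with exactly one end in $S$.

$$\begin{aligned}
\min\ & \sum_e c_e z_e+\sum_{i,v} d_{iv}x_{iv}\\
\text{s.t. }& \sum_v x_{iv}=1 && \text{for all } i &&(1)\\
& \sum_{v\notin S}x_{iv}+\tfrac12\sum_{e\in\delta(S)}z_e\ge 1 && \text{for all } i \text{ and all } S \text{ avoiding the home} &&(2)\\
& 0\le x,z\le 1.
\end{aligned}$$

The bicriteria relaxation removes the second sum from the objective and bounds it by a budget $D$.

We satisfy these constraints by means of random routes. Suppose a random route from the home ends at $v$ with probability $x_{iv}$ and traverses each $e$ at most $z_e/2$ times in expectation. A route that ends in $S$ must cross $\delta(S)$, so (1) and (2) hold for $i$.

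Our metric is the shortest-path metric of a graph, with parallel edges allowed. We define $z$ on the edges of this graph. Moving those values to the corresponding pairs of markets does not increase the cost.

### 2.2 The Markets

Let $h$ be a sufficiently large integer, and put
$$q=h^2,\qquad w_j=q^j\quad(1\le j\le h+1),\qquad L=h\,w_{h+1}.$$

Let $f:\mathbb Z\to\mathbb Z$ be the triangle wave with $f(t)=t$ for $|t|\le h$ and $f(t+2h)=-f(t)$. It has the following properties:

- Its period is $4h$, $|f|\le h$, and consecutive values differ by 1.
- The sum of $f$ over any interval has absolute value at most $h^2$.
- The sum of $|f|$ over a period is $2h^2$.

Put $f_j(t)=f(\lfloor t/w_j\rfloor)$.

Let $\Omega$ be a set of $h^6$ *wheels*, arranged in $h^5$ sequences of length $h$ called *legs*. Along each leg the wheels alternate between *type 1* and *type 2*. A *position* is an element of $\mathbb Z_{12h^2}$. For $s=0,\dots,5$, *sector* $s$ consists of the positions in $[2h^2s,\,2h^2(s+1))$.

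A *state* consists of a point $b=(b_1,b_2)$ of the torus $(\mathbb Z_{4hw_h})^2$ and positions $\theta_1,\dots,\theta_h$. Let $X$ be the set of states. Each $f_j(b_k)$ with $j\le h$ is well defined.

Apart from the home, a market is a pair consisting of a *wheel vector* $\omega=(\omega_1,\dots,\omega_h)\in\Omega^h$ and a state. The number of these markets is
$$m_0=|\Omega|^h|X|=16h^2\,12^h\,h^{12h}.$$

There are four kinds of undirected edges.

- **Grid edges.** For $k\in\{1,2\}$, each market has an edge that increases $b_k$ by one and keeps the wheel vector. The edge *crosses a level-$j$ line*, for $1\le j\le h$, if $w_j$ divides $b_k+1$. If it does so and $\omega_j$ has type $k$, then it also adds $f_j(b_{3-k})$ to $\theta_j$. Nothing else changes. Its length is 1 plus a *level-$j$ toll* of $w_j/h$ for each level $j$ at which it crosses a line.
- **Links.** A level-$j$ link starts at a market with $\theta_j$ in sector 3 and $\omega_j$ not last on its leg. It replaces $\omega_j$ by the next wheel and subtracts $6h^2$ from $\theta_j$, so it arrives in sector 0. Its length is $w_j$.
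- **Jumps.** A level-$j$ jump joins any two markets that differ only in $(\omega_j,\theta_j)$. Its length is $hw_j$.
- **Home edges.** The home is joined to every other market by an edge of length $L$.

All lengths are positive integers. For a fixed wheel vector, a grid step in a fixed direction permutes $X$. There are $2m_0$ grid edges, and a $1/w_j$ fraction of them pay the level-$j$ toll. Their total length is therefore $4m_0$.

### 2.3 The Products

A *level-$j$ cell* is a tuple $(\omega_j,\dots,\omega_h)$. The cells form a tree whose root is the empty tuple, at level $h+1$. The children of a cell are indexed by $\Omega$. Each market other than the home belongs to one cell at every level.

A *random marking* marks each non-root cell independently with probability $1/q$. Its *group* is the set of markets whose cells at levels $1,\dots,h$ are all marked. Each product will be cheap exactly on one such group.

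Put $a=h^4-h^3$. A marking is *regular* if, for every cell of level at least 2, at least $a$ legs contain a wheel that indexes a marked child of that cell.

**Lemma 1.** *A random marking is irregular with probability at most $h^{6h}e^{-h^2/8}$.*

*Proof.* Fix a cell. The legs qualify independently, each with probability $1-(1-1/q)^h$, which lies between $\frac1h-\frac1{2h^2}$ and $\frac1h$. The number of qualifying legs thus has mean between $h^4-h^3/2$ and $h^4$. By the Chernoff bound, it is below $a$ with probability at most $\exp(-(h^3/2)^2/(2h^4))=e^{-h^2/8}$. There are at most $h^{6h}$ cells of level at least 2. ∎

### 2.4 A Cheap Fractional Solution

We first describe how to rotate a wheel. Suppose $\omega_j$ has type $k$. A *level-$j$ turn* repeats the following two runs $4h$ times.

1. Take $w_j$ grid steps increasing $b_{3-k}$.
2. Take $w_j$ grid steps that increase $b_k$ if $f_j(b_{3-k})\ge0$ and decrease it otherwise.

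Each run crosses exactly one level-$j$ line. The first run advances $\lfloor b_{3-k}/w_j\rfloor$ by one and leaves $\theta_j$ unchanged. The second adds $|f_j(b_{3-k})|$ to $\theta_j$. So a turn takes $8hw_j$ steps and adds exactly $2h^2$ to $\theta_j$.

Every step of a turn permutes $X$, because the direction of the second run depends only on a coordinate that this run preserves. Hence a turn maps the states with $\theta_j$ in one sector bijectively onto those with $\theta_j$ in the next sector.

Now fix a regular marking. For each cell of level at least 2, select exactly $a$ qualifying legs and call them *active* for that cell. On each active leg, select one wheel that indexes a marked child and call it *chosen*. The random route is as follows.

1. For $j=h,\dots,1$, pick a target wheel $\tau_j$ uniformly among the wheels chosen for $(\tau_{j+1},\dots,\tau_h)$.
2. Given the targets, independently pick for each $j$ a starting wheel, uniformly among the wheels on legs that are *not* active for $(\tau_{j+1},\dots,\tau_h)$. Take the home edge to the market with these wheels and a uniformly random state.
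3. For $j=h,\dots,1$, perform *phase $j$*:
   - Take a level-$j$ jump to the first wheel on the leg of $\tau_j$, with $\theta_j$ uniform in sector 0.
   - While $\omega_j\ne\tau_j$, make three level-$j$ turns and take the link to the next wheel.
   - Make $U_j$ more turns, where $U_j$ is uniform in $\{0,\dots,5\}$.

The route ends with wheel vector $\tau$, and hence in the group.

**Lemma 2.** *There is a vector $z$ with $0\le z\le1$ and cost $O(L)$ such that, for every regular marking, the route traverses each edge $e$ at most $z_e/2$ times in expectation.*

*Proof.* Say that phase $j$ *occupies* $\omega$ if the wheel vector equals $\omega$ at some time in that phase after its jump. This event depends only on the targets and the starting wheels. We use three claims.

*Claim 1:* Given the targets and the starting wheels, the state is uniform on $X$ at the start of each phase. Given $U_j$ as well, no state has probability above $6/|X|$ at any fixed step of phase $j$.

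*Claim 2:* Phase $j$ occupies a given $\omega$ with probability at most $4q^{h+1-j}/|\Omega|^h$.

*Claim 3:* For each $\omega$, at most one phase occupies $\omega$ with positive probability.

*Proof of Claim 1:* Suppose phase $j$ starts with a uniform state, as phase $h$ does. After the jump, the state is uniform on the sixth of $X$ with $\theta_j$ in sector 0. Every later step acts injectively, which gives the bound $6/|X|$. Three turns and a link restore this same distribution. The last $U_j$ turns move it to a uniformly random sector, so the next phase also starts with a uniform state.

*Proof of Claim 2:* The event determines $\tau_{j+1},\dots,\tau_h$. It determines $\tau_j$ too, since a leg has at most one chosen wheel. It also determines the starting wheels at the levels below $j$. Each target is drawn from $a=(1-\frac1h)|\Omega|/q$ options, and each starting wheel from at least $(1-\frac1h)|\Omega|$ options. The claim follows from $(1-\frac1h)^{-h}\le4$.

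*Proof of Claim 3:* Suppose phases $j$ and $j'<j$ can both occupy $\omega$. Phase $j'$ shows that $\omega_j$ is chosen for $(\omega_{j+1},\dots,\omega_h)$, and that $\omega_{j-1}$ lies on a leg active for $(\omega_j,\dots,\omega_h)$.

Now take an outcome in which phase $j$ occupies $\omega$. Its targets above level $j$ agree with $\omega$. Its target $\tau_j$ is the chosen wheel on the leg of $\omega_j$, so $\tau_j=\omega_j$. In this outcome $\omega_{j-1}$ is a starting wheel, so its leg is not active for $(\omega_j,\dots,\omega_h)$. This is a contradiction.

We now bound the expected use of each edge by a quantity that does not depend on the marking.

*Grid edges.* Phase $j$ takes at most $40hw_j$ grid steps with any one wheel vector. By the three claims, the expected use of a grid edge over the whole route is at most
$$\max_j\ \frac{4q^{h+1-j}}{|\Omega|^h}\cdot 40hw_j\cdot\frac{12}{|X|}=\frac{1920L}{m_0}.$$
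The grid edges have total length $4m_0$, so these bounds cost $O(L)$.

*Links.* By Claims 1 and 2, a level-$j$ link is used with probability at most $24q^{h+1-j}/m_0$. There are at most $m_0/6$ such links, each of length $w_j$. The cost is at most $4L/h$ per level.

*Jumps.* The route uses a level-$j$ jump from $u$ to $v$ only if, at level $j$, the market $v$ is in sector 0 of the first wheel of a leg. There are at most $m_0\cdot h^5\cdot2h^2$ such ordered pairs. We count as in Claim 2, with one more starting wheel and with $(1-\frac1h)^{-h-1}\le4$. Together with Claim 1, this shows that each pair is used with probability at most
$$\frac{4q^{h+1-j}}{|\Omega|^{h+1}}\cdot\frac1{|X|}\cdot\frac1{2h^2}.$$
These bounds sum to at most $4q^{h+1-j}/h$. Each jump has length $hw_j$, so the cost is again at most $4L/h$ per level.

*Home edges.* Each is used with probability at most $4/m_0$, for a total cost of $4L$.

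Let $z$ be twice these bounds. Its cost is $O(L)$. Its value on any pair of markets is $O(L/m_0)$, which is less than 1. ∎

### 2.5 The Cells Visited by a Tour

Fix a tour of length $W$ that leaves the home, and expand it into a closed walk of the same length in the graph. List the displacements of $b$ on its grid steps, in order, as $\Delta_1,\Delta_2,\dots\in\{(\pm1,0),(0,\pm1)\}$. Append zero vectors until the number of terms is a multiple of $w_{h+1}$. The walk uses at least two home edges, so the padded list has at most $W$ terms.

For $1\le j\le h+1$, split the list into consecutive *$j$-blocks* of $w_j$ terms. Let $\mu^j_s$ be the average of $\Delta$ over the $j$-block containing $s$. For a set $I$ of indices and $j\le h$, define
$$V_j(I)=\sum_{s\in I}\|\mu^j_s-\mu^{j+1}_s\|_1 ,$$
and let $T_j(I)$ be the total level-$j$ toll paid on the steps in $I$. We omit $I$ when it contains all indices.

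Averaging over nested partitions gives nested orthogonal projections. The sequences $\mu^j-\mu^{j+1}$ are therefore mutually orthogonal components of $\Delta$, and
$$\sum_{j=1}^h\sum_s\|\mu^j_s-\mu^{j+1}_s\|_2^2\le\sum_s\|\Delta_s\|_2^2\le W .$$
The left side is a sum of at most $2hW$ squares of scalars. The Cauchy–Schwarz inequality gives
$$\sum_{j=1}^h V_j\le\sqrt{2h}\,W. \tag{3}$$

Consider a $(j+1)$-block with average $(\bar\mu_1,\bar\mu_2)$. Call type $k$ *slow* for this block if $|\bar\mu_k|\le|\bar\mu_{3-k}|$. At least one type is slow. The next lemma says that rotating a wheel of slow type requires either changes of direction or tolls.

**Lemma 3.** *Consider a subwalk with no home edge and no level-$j$ link or jump, whose set $I$ of grid steps lies in one $(j+1)$-block. Suppose that its level-$j$ wheel has a slow type, and that $\theta_j$ moves from sector 0 to sector 3 or from sector 3 to sector 0. Then*
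$$V_j(I)+5T_j(I)\ge 2hw_j.$$

*Proof.* By symmetry, assume the wheel has type 2. Write $w=w_j$, and lift the motion of $b$ to $\mathbb Z^2$. Links and jumps at other levels affect neither $b$ nor $\theta_j$. Let $\kappa$ be the number of steps in $I$ that cross a level-$j$ line, so that $T_j(I)=\kappa w/h$.

Let $r_s$ be the value of $f_j(b_1)$ just before step $s$. Then $|r_s|\le h$, and the total variation of $r$ on $I$ is at most $\kappa$. Let $\eta_{s,k}\in\{0,\pm1\}$ be the change in $\lfloor b_k/w\rfloor$ at step $s$. All sums below are over $s\in I$.

The total amount added to $\theta_j$ is $\sum r_s\eta_{s,2}$. Positions in sectors 0 and 3 are at cyclic distance at least $4h^2$, so
$$\Big|\sum r_s\eta_{s,2}\Big|\ge4h^2. \tag{4}$$

Let $F$ satisfy $F(t+1)-F(t)=f(t)$. Any two values of $F$ differ by at most $h^2$. The term $r_s\eta_{s,1}$ equals the change in $F(\lfloor b_1/w\rfloor)$, except for an error of 1 when $\eta_{s,1}=-1$. Hence
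$$\Big|\sum r_s\eta_{s,1}\Big|\le h^2+\kappa. \tag{5}$$

The quantity $\Delta_{s,k}-w\eta_{s,k}$ is the change in $b_k \bmod w$, and $b_k\bmod w$ stays in $[0,w)$. Summation by parts gives
$$\Big|\sum r_s(\Delta_{s,k}-w\eta_{s,k})\Big|\le(2h+\kappa)w\qquad(k=1,2). \tag{6}$$

Since type 2 is slow, $\bar\mu_2=\sigma\bar\mu_1$ for some $\sigma\in[-1,1]$. Put $\phi(y)=y_2-\sigma y_1$. Then $\phi(\bar\mu)=0$ and $|\phi(y)|\le\|y\|_1$. Combining (4), (5) and (6),
$$\Big|\sum r_s\phi(\Delta_s)\Big|\ge(3h^2-4h-3\kappa)w. \tag{7}$$

For an upper bound on the same sum, write
$$\sum r_s\phi(\Delta_s)=\sum r_s\phi(\mu^j_s-\bar\mu)+\sum r_s\phi(\Delta_s-\mu^j_s).$$
The first sum on the right has absolute value at most $hV_j(I)$.

In the second sum, the factors $\phi(\Delta_s-\mu^j_s)$ have absolute value at most 2 and add up to zero over each $j$-block. A $j$-block contained in $I$ thus contributes at most $2w$ times the variation of $r$ on it. Together these blocks contribute at most $2\kappa w$. At most two $j$-blocks meet $I$ without being contained in it, and they contribute at most $4hw$ in total.

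Comparing with (7) gives $hV_j(I)+5\kappa w\ge(3h^2-8h)w\ge2h^2w$. Dividing by $h$ proves the lemma. ∎

**Lemma 4.** *Let $N_j$ be the number of level-$j$ cells visited by the walk. Then*
$$\sum_{j=1}^h w_jN_j\le 3W/\sqrt h.$$

*Proof.* Fix $j$, and let $J_j$ be the total length of the level-$j$ jumps in the walk. Break the walk into pieces in two ways:

- Delete the home edges, the links and jumps of levels above $j$, and the level-$j$ jumps.
- Cut after the last step of every $(j+1)$-block.

Discard the pieces that consist of the home alone. Every remaining piece follows a deleted edge or a cut. Apart from the level-$j$ jumps, each deleted edge and each cut accounts for its own length of at least $w_{j+1}$. So there are at most $W/w_{j+1}+J_j/(hw_j)$ pieces.

Within a piece, $\omega_{j+1},\dots,\omega_h$ are fixed and $\omega_j$ changes only along links. If the piece visits $p$ level-$j$ cells, their wheels form an interval of one leg. The piece visits both ends of this interval. Hence each interior wheel is at some time entered from one neighbor and then left toward the other. During that stay, $\theta_j$ moves between sectors 0 and 3.

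The types alternate, so at least $(p-3)/2$ interior wheels have a type that is slow for the block containing the grid steps of the piece. Lemma 3 applies to the corresponding stays, and these stays are disjoint. Summing over the pieces,
$$N_j\le3\Big(\frac W{w_{j+1}}+\frac{J_j}{hw_j}\Big)+2\cdot\frac{V_j+5T_j}{2hw_j}.$$
Since $w_{j+1}=h^2w_j$, this says that
$$hw_jN_j\le 3W/h+3J_j+5T_j+V_j.$$
Jumps and tolls are disjoint parts of the length, so $\sum_j(J_j+T_j)\le W$. With (3) we obtain
$$h\sum_j w_jN_j\le(8+\sqrt{2h})W\le3\sqrt h\,W. \qquad ∎$$

### 2.6 The Gap

**Lemma 5.** *A fixed tour of length $W$ misses the group of a random marking with probability at least $\exp\big(-12W/(Lh^{3/2})\big)$.*

*Proof.* We may assume that the tour leaves the home. Consider the tree of cells visited by its walk. For a cell $C$ of this tree, let $e^{-\lambda_C}$ be the probability that the tree has no path from $C$ down to level 1 on which every cell below $C$ is marked. At level 1 we have $\lambda_C=\infty$.

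Let $\Lambda_j$ be the sum of $\lambda_C$ over the visited level-$j$ cells. The tour misses the group with probability at least $e^{-\Lambda_{h+1}}$.

For a cell $C$ above level 1, independence gives
$$\lambda_C=\sum_{C'}-\ln\Big(1-\frac{1-e^{-\lambda_{C'}}}q\Big)\le\frac1{q-1}\sum_{C'}\big(1-e^{-\lambda_{C'}}\big),$$
where $C'$ ranges over the visited children of $C$. We have $1-e^{-\lambda}\le(1/\lambda+1/2)^{-1}$, and the right side is concave in $\lambda$. Summing over a level and applying Jensen's inequality yields
$$\frac1{\Lambda_{j+1}}\ge(q-1)\Big(\frac1{\Lambda_j}+\frac1{2N_j}\Big).$$
For $j=1$ we read $1/\Lambda_1=0$, and the inequality follows directly from $\Lambda_2\le N_1/(q-1)$.

We unroll the recurrence and use $(1-1/q)^h\ge\frac12$, then the Cauchy–Schwarz inequality, then Lemma 4:
$$\frac1{\Lambda_{h+1}}\ge\frac{w_{h+1}}4\sum_{j=1}^h\frac1{w_jN_j}\ge\frac{w_{h+1}}4\cdot\frac{h^2}{\sum_j w_jN_j}\ge\frac{Lh^{3/2}}{12W}. \qquad ∎$$

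Lemmas 1, 2 and 5 now give the main result.

**Theorem 1.** *For every sufficiently large $m$, there is a metric TPP instance with $m$ markets and at most $m$ products on which the relaxation of Section 2.1 has integrality gap $\Omega\big(\log^{5/2}m/(\log\log m)^{3/2}\big)$.*

*Proof.* Take the largest $h$ with $m_0^2\le m$. Since $\ln m_0=(12+o(1))h\ln h$, we have $\ln m_0=\Theta(\log m)$ and $h=\Theta(\log m/\log\log m)$. Put
$$n=m_0^2,\qquad W_0=\tfrac1{12}Lh^{3/2}\ln m_0 .$$

Draw $n$ independent markings, with groups $G_1,\dots,G_n$. By Lemma 1, all of them are regular with probability $1-o(1)$.

By Lemma 5, a fixed tour of length at most $W_0$ meets every group with probability at most $(1-1/m_0)^n\le e^{-m_0}$. This event depends only on the set of markets visited, and there are at most $2^{m_0}$ such sets. We can therefore fix regular markings for which every tour of length at most $W_0$ misses some group.

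Bring the number of markets up to $m$ by attaching leaves to the home, each by an edge of length $L$. These leaves belong to no group, and a tour can skip them at no extra cost. Give product $i$ price 0 on $G_i$ and price $W_0$ elsewhere. Every solution then costs at least $W_0$.

For the relaxation, take $z$ from Lemma 2, and let $x_{iv}$ be the probability that the route for the $i$th marking ends at $v$. This solution is feasible, has purchase cost zero, and has travel cost $O(L)$. The gap is $\Omega(W_0/L)=\Omega(h^{3/2}\log m)$. ∎

The reduction to group Steiner tours in [RS 99], followed by the algorithm of [HY 26], approximates the metric TPP within $O(\log^2 m)$ when $n\le m$. So the gap of the relaxation is asymptotically larger than a ratio attainable in polynomial time.

**Corollary 1.** *For every $\alpha\ge1$ and every sufficiently large $m$, there is a bicriteria metric TPP instance with $m$ markets, at most $m$ products and a budget $D>0$ that has the following property. Every solution of purchase cost at most $\alpha D$ has length $\Omega\big(\log^{5/2}m/(\log\log m)^{3/2}\big)$ times the optimum of the bicriteria relaxation.*

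*Proof.* Use price 1 on $G_i$, price $\alpha n+1$ elsewhere, and $D=n$. The same fractional solution is feasible. A solution of purchase cost at most $\alpha D$ must meet every group. ∎

**Corollary 2.** *The cut relaxation of GST, which requires capacity 1 across every cut separating the root from a group, has integrality gap $\Omega\big(\log^{5/2}m/(\log\log m)^{3/2}\big)$ on undirected graphs with $m$ vertices and at most $m$ groups.*

*Proof.* Take the home as the root. The vector $z/2$ is feasible and costs $O(L)$. Doubling a feasible tree gives a tour that meets every group, so the tree costs at least $W_0/2$. ∎

## 3 Ring-Star Networks with an Exact Access Budget

In the ring-star problem, every node is both a market and a product, and prices equal distances. The relaxation LPR of [RS 99] is the bicriteria relaxation of Section 2.1 for such an instance, with the root as the home. Multiplying all ring costs by a common factor does not affect the ratios below.

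Ravi and Salman round LPR with a constant loss in length while exceeding the access budget by a constant factor greater than 2. If the budget must be respected, the gap of Theorem 1 returns.

**Theorem 2.** *For infinitely many $\nu$, there is a rooted ring-star instance with $\nu$ nodes in which every ring that meets the access budget has length $\Omega\big(\log^{5/2}\nu/(\log\log\nu)^{3/2}\big)$ times the optimum of LPR.*

*Proof.* Start with the graph and the groups from the proof of Theorem 1, without the added leaves. Put $R=\lceil W_0\rceil$ and $B=m_0L+1$. For each group $G_i$, add $B$ *client* nodes, each joined to every market of $G_i$ by an edge of length $R$. The old distances are at most $2L\le2R$, so they do not change. Set the budget to
$$D=nBR+m_0L.$$

In the fractional solution, keep $z$, assign each client of $G_i$ according to $(x_{iv})_v$, and assign every old node to the root. This satisfies (1), (2) and the budget. Hence LPR has value $O(L)$.

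A ring of length at most $W_0$ cannot reach a client, and it misses some group. Every client then pays at least $R$, and the $B$ clients of a missed group pay at least $R+1$. The access cost is at least $nBR+B>D$.

Finally, $m_0\le\nu\le m_0^5$, so $W_0/L$ has the stated order. ∎
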